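\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\al}{\alpha}
\newcommand{\e}{\epsilon}
\newcommand{\OM}{\Omega}
\newcommand{\Xh}{\hat{X}}
\newcommand{\Qb}{\bar{Q}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\nmF}[1]{\Vert #1\Vert_F}
\newcommand{\nmS}[1]{\Vert #1\Vert_S}
\newcommand{\nmN}[1]{\Vert #1\Vert_N}
\newcommand{\nmeu}[1]{\Vert #1\Vert_2}
\newcommand{\IP}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Deterministic Matrix Completion Using Ramanujan Bigraphs:\\
The Exact Threshold and the Optimal Stability Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of an $n_r\times n_c$ matrix of rank at most $r$ from its entries on a fixed biregular graph of density $\al$, when these entries carry arbitrary noise of Frobenius norm at most $\e$. Burnwal and Vidyasagar analyzed this problem through two constants: $\theta$, which measures the isotropy of the singular vectors, and $\phi=(\sigma_2/\sigma_1)\mu_0r$, which combines the spectrum of the graph with the coherence $\mu_0$. They proved that nuclear norm minimization is stable if $\theta+\phi<1$ and $\al$ is large enough. We show that, for an explicit semidefinite program, the inequality $\theta+\phi<1$ \emph{alone} suffices, and that the error is at most
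\[
\e\big/\sqrt{\al(1-\theta-\phi)} .
\]
For $n\times n$ matrices of bounded rank and coherence, this reduces the number of samples from order $n^{3/2}$ to order $n$, and the error bound by a factor of at least $2\sqrt n$. Isotropy is needed only on the neighborhoods of the graph. Gross errors in a fraction $\rho$ of the samples of each row and column merely replace $1-\theta-\phi$ by $1-\theta-\phi-4\rho\mu_0r$.

We establish three further facts. (i) Under our hypotheses, no method can improve either the threshold $\theta+\phi=1$ or the constant in the displayed bound, even on Ramanujan graphs. (ii) Nuclear norm minimization does not reach this threshold. (iii) Under the original isotropy assumption the coherence assumption can be dropped: Ramanujan graphs of degree $\Omega(r^2)$ give error $O(\e/\sqrt\al)$, however large $\mu_0$ is.
\end{abstract}

\section{Introduction}

\subsection{General Statement}

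In matrix completion, a low-rank matrix is to be reconstructed from a small subset of its entries. Most of the theory draws this subset at random, and its guarantees hold with high probability for a matrix fixed in advance. Deterministic matrix completion asks for one sample set that serves every matrix in a given class and every noise of a given size. The edge set of a Ramanujan graph is a natural candidate. This paper determines how accurately a matrix can be recovered from such samples in the worst case.

\subsection{Problem Definition}

Let $X\in\R^{n_r\times n_c}$ have rank at most $r$, and let $[n]=\{1,\dots,n\}$. The \textbf{sample set} $\OM\subseteq[n_r]\times[n_c]$ has the indicator matrix $E_\OM$, and a number $S_{ij}$ is given for each $(i,j)\in\OM$. Throughout, every row of $E_\OM$ has $d_r\geq1$ ones and every column has $d_c$ ones. The sampled fraction is
\[
\al=d_r/n_c=d_c/n_r .
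\]
We call the data $S$ \textbf{admissible} for $X$ if
\begin{equation}\label{eq:adm}
\sum_{(i,j)\in\OM\setminus\Lambda}(S_{ij}-X_{ij})^2\leq\e^2
\end{equation}
for some set $\Lambda\subseteq\OM$ with at most $\rho d_r$ elements in each row and at most $\rho d_c$ in each column. The set $\Lambda$ is unknown, and the data on it are arbitrary. The case $\e=\rho=0$ is \textbf{exact} completion, the case $\rho=0$ is \textbf{stable} completion, and the case $\e=0$ is \textbf{robust} completion. For $\rho=0$ the usual estimator is a solution of
\begin{equation}\label{eq:nn}
\min_Z\ \nmN{Z}\quad\text{s.t.}\quad\sum_{(i,j)\in\OM}(Z_{ij}-S_{ij})^2\leq\e^2 .
\end{equation}

The nuclear, Frobenius and spectral norms are denoted by $\nmN{\cdot}$, $\nmF{\cdot}$ and $\nmS{\cdot}$. The $i$-th row of $U$ is $U^i$, and $J$ is a matrix of ones. The symbol $\sum_{i\sim j}$ denotes a sum over all $i$ with $(i,j)\in\OM$ for a fixed $j$, and $\sum_{j\sim i}$ denotes the corresponding sum over $j$.

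\subsection{Contributions of the Present Paper}

Our starting point is the main theorem of Burnwal and Vidyasagar \cite{BV}, recalled as Theorem \ref{thm:BV} below. We remove its lower bound on $\al$, replace its error bound by the optimal one, and allow gross errors. In a second theorem we remove its coherence assumption. These results are obtained by tightening the feasible set of \eqref{eq:nn}, and we prove that \eqref{eq:nn} itself cannot attain the optimal threshold.

The method rests on one observation. The assumptions on the singular vectors are not convex in $X$, but they are \emph{linear} matrix inequalities in the outer products of the columns of $X$. We replace these products by matrix variables of arbitrary rank. The difference between two such relaxed solutions can then be written as a block matrix that lies in a tangent space, on which the sampling operator is well conditioned. No dual certificate is needed.

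\section{Literature Review}

\subsection{Probabilistic Sampling}

Cand\`es and Recht \cite{CR} proved exact recovery by nuclear norm minimization from random samples. For $n\times n$ matrices of coherence $\mu_0$, the preprints \cite{Hariri,Yan} reach the optimal order of $\mu_0rn\log n$ samples. For arbitrary noise, Cand\`es and Plan \cite{CP} bound the error of \eqref{eq:nn} by $O(\sqrt{n/\al}\,\e)$, whereas an oracle that knows the singular spaces has error of order $\e/\sqrt\al$. Krahmer and St\"oger \cite{KS} show that a dimensional factor is inherent in the descent cone of the nuclear norm.

\subsection{Robust Matrix Completion}

If all entries are observed, convex programming corrects an arbitrarily placed fraction of order $1/r$ of each row and column of a sufficiently incoherent matrix \cite{HKZ}. Random sampling is treated in \cite{CGJ}. Wang \cite{Wang} allows deterministic sampling, but takes the gross errors to be random.

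\subsection{Alternatives to Nuclear Norm Minimization}

Replacing products of unknowns by new variables is the classical moment relaxation \cite{Lasserre}. Cosse and Demanet \cite{CD} use it for the stable completion of rank-one matrices, and Cory-Wright and Pauphilet \cite{CWP} develop compact lifted relaxations of low-rank problems. We borrow two further ideas. The first, from robust statistics \cite{HL,KSS}, is to lift the indicators of the outliers too, and to carry a uniqueness proof over to the relaxation. The second is the \emph{relaxed Chebyshev center} of Eldar, Beck and Teboulle \cite{EBT}, which supplies our objective function.

\subsection{Basic Concepts from Graph Theory}

We view $E_\OM$ as the biadjacency matrix of a bipartite graph. Its largest singular value is $\sigma_1=\sqrt{d_rd_c}=\al\sqrt{n_rn_c}$, with constant singular vectors. The next one is therefore $\sigma_2=\nmS{E_\OM-\al J}$. We put $\lambda=\sigma_2/\sigma_1$. The graph is a \textbf{Ramanujan bigraph} if $\sigma_2\leq\sqrt{d_r-1}+\sqrt{d_c-1}$.

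A \textbf{2-lift} replaces each vertex by two copies, and each edge by a perfect matching between the copies of its endpoints. Marcus, Spielman and Srivastava \cite{MSS} proved that, for $d\geq3$, every $d$-regular Ramanujan bigraph has a 2-lift that is again Ramanujan.

\subsection{Previous Results on Deterministic Sampling}

Expander sampling was used for approximate completion in \cite{HSS}. For exact completion, Bhojanapalli and Jain \cite{BJ} introduced the following assumptions on the reduced singular value decomposition $X=U\Gamma V^\top$. Each assumption on $U$ in this paper is understood to hold for $V$ as well, with rows and columns interchanged.
\begin{enumerate}
\item[(A1)] $\nmeu{U^i}^2\leq\mu_0r/n_r$ for all $i$.
\item[(A2)] $\nmS{\al^{-1}\sum_{i\in K}U^{i\top}U^i-I}\leq\theta$ for every $K\subseteq[n_r]$ with $|K|=d_c$.
\end{enumerate}
It is claimed in \cite{BJ} that $\theta\leq1/6$ and $d\geq144\mu_0^2r^2$ give exact recovery on a $d$-regular Ramanujan graph. A gap in that proof is identified in \cite{BV}, where the following result is given.

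\begin{theorem}\label{thm:BV}
(See \cite[Theorem 7]{BV}.) Suppose that $n_r\leq n_c$ and that (A1) and (A2) hold. Put $\phi=\lambda\mu_0r$, and suppose that $\theta+\phi<1$ and\footnote{The proof in \cite{BV} appears to need $(1-\phi)^2$ in place of $1-\phi^2$. Our comparisons hold for either version.}
\begin{equation}\label{eq:dens}
\al>\frac{r(\theta^2+\phi^2)}{(1-\theta-\phi)(1-\phi^2)} .
\end{equation}
If $\rho=0$, then each solution of \eqref{eq:nn} is within Frobenius distance $\gamma\e$ of $X$, where
\[
\gamma=2\left[1+\frac{n_r}{c^2}\left(1+\frac1{\al(1-\theta-\phi)}\right)\right]^{1/2}
\]
and $c\in(0,1]$ depends on $r,\al,\theta,\phi$.
\end{theorem}

Lee, Mazumder, Song and Honorio \cite{LMSH} extend this theorem to irregular graphs. For rectangular matrices they retain a condition like \eqref{eq:dens}, and they leave the improvement of the resulting sample complexity as an open question. Their error bounds keep the factor $\sqrt{n_r}$, also for symmetric matrices. Xu, Li and Lin \cite{XLL} prove that projected gradient descent recovers $X$ from noise-free data if (A1) and (A2) hold with $\theta\leq1/64$. They need order $\mu_0^2\chi^2r^3n_c$ samples, where $\chi$ is the condition number of $X$.

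\section{New Results}

\subsection{Theorem Statements}

For matrices of rank two or more, (A2) itself forces dense sampling unless $\theta$ is close to one; see the Appendix. We therefore work with a weaker assumption, which involves only the neighborhoods of the graph:
\begin{enumerate}
\item[(A2$'$)] $\sum_{i\sim j}U^{i\top}U^i\succeq\al(1-\theta)I$ for every $j$.
\end{enumerate}
Conditions of this type occur in \cite{LLR,Liu}. We call (A2$'$) \textbf{two-sided} if these sums are also $\preceq\al(1+\theta)I$. Our \textbf{standing notation} is
\[
\phi=\lambda\mu_0r,\qquad \kappa=1-\theta-\phi-4\rho\mu_0r .
\]

We now define the estimator. Consider symmetric matrices $Q$ indexed by $\{0\}\cup[n_r]$, and let $\Qb$ denote $Q$ with row and column $0$ deleted. With $\eb_0,\dots,\eb_{n_r}$ the standard basis, put $\ell_{ij}=\eb_i-S_{ij}\eb_0$.

\begin{definition}
A \textbf{column lift} is a family of such matrices $Q_j$, $j\in[n_c]$, and $Q_{ij}$, $(i,j)\in\OM$, that satisfies the following constraints, where $G=\sum_j\Qb_j$:
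\begin{gather}
(Q_j)_{00}=1,\qquad 0\preceq Q_{ij}\preceq Q_j,\qquad \sum_{i\sim j}Q_{ij}\preceq\rho d_cQ_j, \label{eq:L1}\\
\Qb_j\preceq\frac{\mu_0r}{n_c}G,\qquad \sum_{j\sim i}\Qb_j\succeq\al(1-\theta)G,\qquad \sum_{j\sim i}\Qb_{ij}\preceq\al\rho\mu_0r\,G, \label{eq:L2}\\
\sum_{(i,j)\in\OM}\ell_{ij}^\top(Q_j-Q_{ij})\ell_{ij}\leq\e^2 . \label{eq:L3}
\end{gather}
Its \textbf{mean} $Z$ and its \textbf{second moment} $T$ are the $n_r\times n_c$ matrices with $Z_{ij}=(Q_j)_{0i}$ and $T_{ij}=(Q_j)_{ii}$. For $(i,j)\in\OM$ we also put
\[
p_{ij}=\eb_0^\top(Q_j-Q_{ij})\eb_0,\quad m_{ij}=\eb_0^\top(Q_j-Q_{ij})\ell_{ij},\quad s_{ij}=\ell_{ij}^\top(Q_j-Q_{ij})\ell_{ij}.
\]
A \textbf{row lift} is defined by interchanging rows and columns. Its quantities at position $(i,j)$ are written $Z'_{ij},T'_{ij},p'_{ij},m'_{ij},s'_{ij}$.
\end{definition}

Here $Q_j$ stands for the outer product of the $j$-th column of $X$, extended by a leading $1$, with itself. The matrix $Q_{ij}$ stands for $Q_j$ times the indicator of $(i,j)\in\Lambda$. If $\rho=0$, all the $Q_{ij}$ vanish and can be ignored. Our estimator solves
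\begin{equation}\label{eq:sdp}
\max\ \sum_{i,j}T_{ij}-\nmF{Z}^2\quad\text{over a column lift and a row lift with } Z=Z',\ T=T',\ m=m' .
\end{equation}
The objective is concave quadratic and the constraints are linear matrix inequalities. Thus \eqref{eq:sdp} is a semidefinite program of polynomial size.

\begin{theorem}\label{thm:main}
Suppose that $X$ satisfies (A1) and (A2$'$), that $S$ is admissible for $X$, and that $\kappa>0$. Then the maximum in \eqref{eq:sdp} is attained, all maximizers have the same mean $\Xh$, and
\begin{equation}\label{eq:main}
\nmF{\Xh-X}\leq\frac{\e}{\sqrt{\al\kappa}} .
\end{equation}
Moreover, the mean $Z$ of every column lift satisfies $\nmF{Z-X}\leq2\e/\sqrt{\al\kappa}$. In particular, recovery is exact if $\e=0$.
\end{theorem}

For $\rho=0$ this compares with Theorem \ref{thm:BV} as follows.
\begin{enumerate}
\item Condition \eqref{eq:dens} is gone, and (A2) is weakened to (A2$'$).
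\item Since $\gamma\geq2\sqrt{n_r}/\sqrt{\al\kappa}$, the error bound is smaller by a factor of at least $2\sqrt{n_r}$.
\item We have $s_{ij}\geq(Z_{ij}-S_{ij})^2$, so the means of column lifts form a convex subset of the feasible set of \eqref{eq:nn}. One may therefore keep the nuclear norm objective and simply add \eqref{eq:L1}--\eqref{eq:L3}, at the cost of a factor of two in \eqref{eq:main}.
\item The constraints use $\theta$ and $\mu_0r$. If these are unknown, a search recovers \eqref{eq:main} up to a factor of four; see the remark in Section \ref{sec:proofs}.
\end{enumerate}

Next we dispense with (A1). It is enough that the short rows of $U$ be sufficiently rich in every neighborhood:
\begin{enumerate}
\item[(A3)] There are $a\in(0,1]$ and $k>0$ such that, with $\mathcal I=\{i:\nmeu{U^i}^2\leq k/n_r\}$,
\[
\sum_{i\sim j,\ i\in\mathcal I}U^{i\top}U^i\succeq a\al I,\qquad \sum_{i\sim j}U^{i\top}U^i\preceq2\al I\qquad\text{for every }j .
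\]
\end{enumerate}
The set $\mathcal I$ need not be known. We look for matrices $Q_j=Q_j^{(1)}+Q_j^{(2)}$, with both summands positive semidefinite and $(Q_j)_{00}=1$, such that
\begin{equation}\label{eq:sdp2}
\Qb_j^{(1)}\preceq\frac k{n_c}G,\quad \sum_{j\sim i}\Qb_j^{(1)}\succeq a\al G,\quad \sum_{j\sim i}\Qb_j\preceq2\al G,\quad \sum_{(i,j)\in\OM}\ell_{ij}^\top Q_j\ell_{ij}\leq\e^2 .
\end{equation}
As before, $G=\sum_j\Qb_j$ and $Z_{ij}=(Q_j)_{0i}$.

\begin{theorem}\label{thm:free}
Suppose that $X$ satisfies (A3) with $\lambda k<a$, and that $S$ is admissible for $X$ with $\rho=0$. Then \eqref{eq:sdp2} is feasible, and every solution satisfies
\[
\nmF{Z-X}\leq\frac{10\,\e}{\sqrt{\al a(a-\lambda k)}} .
\]
\end{theorem}

\begin{corollary}\label{cor:free}
Suppose that $X$ satisfies (A2) with $\theta<1$, that $S$ is admissible for $X$ with $\rho=0$, and that $\al<1$ and
\[
\lambda r\leq(1-\al)(1-\theta)^2/16 .
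\]
Then \eqref{eq:sdp2} is feasible for $a=(1-\theta)/2$ and $k=4r/((1-\al)(1-\theta))$, and every solution satisfies $\nmF{Z-X}\leq29\e/((1-\theta)\sqrt\al)$. No bound on $\mu_0$ is required.
\end{corollary}

We turn to the converse. If the same data are admissible for two matrices, then every estimator errs on one of them by at least half their distance.

\begin{theorem}\label{thm:lower}
Let $\theta\in[0,1)$, $\phi_*>0$ and $\psi\geq0$, and suppose that $\psi=0$ or $\theta<\phi_*$. Let $\kappa_*\geq0$ satisfy $\kappa_*>1-\theta-\phi_*-4\psi$. Then there are arbitrarily large numbers $k$, and for each of them Ramanujan bigraphs of fixed degree and arbitrarily large size with $\lambda k\leq\phi_*$, for which the following holds.

Let $1\leq r\leq k$, $\mu_0=k/r$, $\rho=\psi/k$ and $\e>0$. There are two matrices $X,X'$ of rank $r$ that satisfy (A1) and the two-sided (A2$'$), and data admissible for both, such that
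\[
\tfrac12\nmF{X-X'}=\frac{\e}{\sqrt{\al\kappa_*}} .
\]
If $\kappa_*=0$, the distance can be made arbitrarily large, even with $\e=0$.
\end{theorem}

Consequently, for stable completion under (A1) and (A2$'$), the smallest constant $C(\theta,\phi)$ for which any method can guarantee the error $C(\theta,\phi)\,\e/\sqrt\al$ is, for all $\theta\in[0,1)$ and $\phi>0$,
\[
C(\theta,\phi)=\begin{cases}(1-\theta-\phi)^{-1/2}&\text{if }\theta+\phi<1,\\ \infty&\text{otherwise.}\end{cases}
\]
Here $\phi$ is read as an upper bound on $\lambda\mu_0r$. The term $4\rho\mu_0r$ is also sharp whenever $\theta<\phi$. The examples satisfy (A3) with $a=1-\theta$, so the condition $\lambda k<a$ in Theorem \ref{thm:free} is sharp as well. Taking $r=\lfloor k\rfloor$ makes $\mu_0$ arbitrarily close to one.

Our last theorem explains why \eqref{eq:nn} had to be modified.

\begin{theorem}\label{thm:nn}
There are Ramanujan bigraphs of fixed degree and arbitrarily large size, and matrices $X$ of rank two that satisfy (A1) and the two-sided (A2$'$) with $\theta+\phi<1$, such that $X$ does not solve \eqref{eq:nn} for noise-free data and $\e=0$.
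\end{theorem}

\subsection{Sample Complexity Analysis}

Let $n_r=n_c=n$ and $d_r=d_c=d\leq n/2$. Since $\nmF{E_\OM}^2=nd$, we have $\sigma_2^2\geq(nd-d^2)/(n-1)\geq d/2$. Condition \eqref{eq:dens} implies $\al>r\phi^2$, and hence
\[
d>\mu_0r^{3/2}\sqrt{n/2}.
\]
On a Ramanujan graph $\lambda<2/\sqrt d$, so Theorem \ref{thm:main} with $\rho=0$ applies as soon as
\[
d\geq4\mu_0^2r^2/(1-\theta)^2 ,
\]
independently of $n$ and of the condition number. For rectangular matrices the same holds with $d=\min\{d_r,d_c\}$. At $\theta=1/6$ the constant is $5.76$, against the value $144$ claimed in \cite{BJ}.

Corollary \ref{cor:free} applies when $d\geq4096\,r^2/(1-\theta)^4$. The removal of $\mu_0$ is a real gain, because (A2) permits $\mu_0$ to be of order $d$. For example, let $\theta d\geq1$, and let $u$ be a unit vector with $u_1^2=\theta\al$ and all other entries equal. Then $X=uu^\top$ satisfies (A2), while $\mu_0=\theta d$ and $\phi\geq\theta\sqrt{d/2}$. For fixed $\theta$ and large $d$, no condition that bounds $\phi$ by a constant covers this matrix.

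\section{Preliminary Results}

The first lemma is a block version of the tangent space estimate in \cite[Lemmas 5--7]{BV}; see also \cite{BJ}. What matters is that neither the sizes of the blocks nor the numbers of columns appear in it.

\begin{lemma}\label{lem:block}
Let $A$ and $D$ be partitioned conformally into row blocks $A_i,D_i$, $i\in[n_r]$, and let $B$ and $C$ be partitioned conformally into row blocks $B_j,C_j$, $j\in[n_c]$. Suppose that $AC^\top+DB^\top$ is defined, that $A^\top D=0$, and that for all $i,j$,
\[
\nmS{A_i}^2\leq\frac k{n_r},\quad \sum_{i\sim j}A_i^\top A_i\succeq a\al I,\qquad \nmS{B_j}^2\leq\frac{k'}{n_c},\quad \sum_{j\sim i}B_j^\top B_j\succeq a'\al I .
\]
Then
\[
\sum_{(i,j)\in\OM}\nmF{A_iC_j^\top+D_iB_j^\top}^2\geq\al(a-\lambda k)\nmF{C}^2+\al(a'-\lambda k')\nmF{D}^2 .
\]
\end{lemma}

\begin{proof}
Expand the squares. Summing first over $i$ gives $\sum_\OM\nmF{A_iC_j^\top}^2\geq a\al\nmF{C}^2$. Likewise $\sum_\OM\nmF{D_iB_j^\top}^2\geq a'\al\nmF{D}^2$. For the cross terms, put $f_i=A_i^\top D_i$ and $g_j=C_j^\top B_j$, so that $\IP{A_iC_j^\top}{D_iB_j^\top}=\IP{f_i}{g_j}$. Since $\sum_if_i=A^\top D=0$,
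\begin{align*}
\Big|\sum_\OM\IP{f_i}{g_j}\Big|&=\Big|\sum_{i,j}(E_\OM-\al J)_{ij}\IP{f_i}{g_j}\Big|
\leq\sigma_2\Big(\sum_i\nmF{f_i}^2\Big)^{1/2}\Big(\sum_j\nmF{g_j}^2\Big)^{1/2}\\
&\leq\sigma_2\sqrt{\frac{kk'}{n_rn_c}}\,\nmF{D}\nmF{C}\leq\frac{\al\lambda}2\big(k\nmF{C}^2+k'\nmF{D}^2\big).
\end{align*}
Combining the three estimates proves the lemma.
\end{proof}

\begin{lemma}\label{lem:true}
Suppose that $X$ satisfies (A1) and (A2$'$) and that $S$ is admissible for $X$. Then \eqref{eq:sdp} has a feasible point with $Z=X$ and $T_{ij}=X_{ij}^2$.
\end{lemma}

\begin{proof}
Let $Q_j$ be the outer product of $(1,X_{1j},\dots,X_{n_rj})^\top$ with itself. Let $Q_{ij}=Q_j$ if $(i,j)\in\Lambda$, and $Q_{ij}=0$ otherwise. Then \eqref{eq:L1} holds, and \eqref{eq:L3} is \eqref{eq:adm}. Moreover,
\[
\Qb_j=U\Gamma\,(V^{j\top}V^j)\,\Gamma U^\top,\qquad G=U\Gamma^2U^\top .
\]
Hence the first two inequalities in \eqref{eq:L2} follow from (A1) and (A2$'$) for $V$. The third follows from the first, because its left side has at most $\rho d_r=\rho\al n_c$ nonzero terms. Construct the row lift in the same way. Both $m_{ij}$ and $m'_{ij}$ then equal $X_{ij}-S_{ij}$ outside $\Lambda$, and zero on $\Lambda$.
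\end{proof}

Conversely, every lift gives rise to a subspace that satisfies block versions of (A1) and (A2$'$).

\begin{lemma}\label{lem:real}
Given a column lift, write $Q_j=Y_j^\top Y_j$, where $Y_j$ has full row rank and columns $y_{0j},y_{1j},\dots,y_{n_rj}$. Then $Q_{ij}=Y_j^\top F_{ij}Y_j$, where
\begin{equation}\label{eq:F}
0\preceq F_{ij}\preceq I,\qquad\sum_{i\sim j}F_{ij}\preceq\rho d_cI .
\end{equation}
Let the columns of $B$ be an orthonormal basis for the span of the stacked vectors $(y_{ij})_{j\in[n_c]}$, $i\in[n_r]$. Then the row blocks of $B$ satisfy
\begin{equation}\label{eq:B}
\nmS{B_j}^2\leq\frac{\mu_0r}{n_c},\qquad\sum_{j\sim i}B_j^\top B_j\succeq\al(1-\theta)I,\qquad\sum_{j\sim i}B_j^\top F_{ij}B_j\preceq\al\rho\mu_0r\,I .
\end{equation}
\end{lemma}

\begin{proof}
Since $0\preceq Q_{ij}\preceq Q_j$, the kernel of $Y_j$ lies in that of $Q_{ij}$. So $Q_{ij}=Y_j^\top F_{ij}Y_j$ for a symmetric $F_{ij}$. As $Y_j$ is surjective, \eqref{eq:L1} gives \eqref{eq:F}.

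Let $\bar Y_j$ be $Y_j$ without column $0$, and let $\bar Y$ be the matrix with row blocks $\bar Y_j$. Then $G=\bar Y^\top\bar Y$, and $B=\bar YN$ for some $N$ with $N^\top GN=I$. Multiplying \eqref{eq:L2} by $N^\top$ on the left and by $N$ on the right gives \eqref{eq:B}.
\end{proof}

The next lemma is the heart of the argument.

\begin{lemma}\label{lem:pair}
Any column lift and any row lift satisfy
\[
\al\kappa\sum_{i,j}\big(T_{ij}+T'_{ij}-2Z_{ij}Z'_{ij}\big)\leq\sum_{(i,j)\in\OM}\big(s_{ij}p'_{ij}+p_{ij}s'_{ij}-2m_{ij}m'_{ij}\big).
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:real} to the column lift to obtain $y_{ij}$, $F_{ij}$ and $B$. Apply it to the row lift to obtain vectors $x_{i0},x_{i1},\dots,x_{in_c}$, matrices $F'_{ij}$, and an orthonormal basis $A$ for the span of the stacked vectors $(x_{ij})_{i\in[n_r]}$, $j\in[n_c]$. Define the block matrix $H$ by
\begin{equation}\label{eq:H}
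H_{ij}=x_{ij}y_{0j}^\top-x_{i0}y_{ij}^\top,\qquad i\in[n_r],\ j\in[n_c].
\end{equation}
Because $x_{i0}$ and $y_{0j}$ are unit vectors,
\[
\nmF{H_{ij}}^2=T_{ij}+T'_{ij}-2Z_{ij}Z'_{ij}.
\]

The first terms in \eqref{eq:H} form a matrix whose columns lie in the range of $A$. The second terms form a matrix whose rows lie in the range of $B$. Therefore the rows of $(I-AA^\top)H$ lie in the range of $B$, and we can write
\[
H=AC^\top+DB^\top,\qquad A^\top D=0,\qquad\nmF{H}^2=\nmF{C}^2+\nmF{D}^2 .
\]
Lemma \ref{lem:block} and \eqref{eq:B} now give
\begin{equation}\label{eq:a}
\sum_\OM\nmF{H_{ij}}^2\geq\al(1-\theta-\phi)\nmF{H}^2 .
\end{equation}

We next bound the part that is lost to gross errors. By \eqref{eq:F}, \eqref{eq:B} and the bound on $\nmS{A_i}$,
\begin{align}
\sum_\OM\nmF{H_{ij}F_{ij}^{1/2}}^2&\leq2\sum_\OM\nmF{A_iC_j^\top F_{ij}^{1/2}}^2+2\sum_\OM\nmF{D_iB_j^\top F_{ij}^{1/2}}^2\notag\\
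&\leq2\,\frac{\mu_0r}{n_r}\,\rho d_c\nmF{C}^2+2\al\rho\mu_0r\nmF{D}^2=2\al\rho\mu_0r\nmF{H}^2 .\label{eq:b}
\end{align}
By symmetry, $\sum_\OM\nmF{(F'_{ij})^{1/2}H_{ij}}^2$ obeys the same bound. For $(i,j)\in\OM$ put
\[
t_{ij}=\tr\big(H_{ij}^\top(I-F'_{ij})H_{ij}(I-F_{ij})\big).
\]
On expanding, the term that contains both $F_{ij}$ and $F'_{ij}$ is nonnegative. Hence
\[
t_{ij}\geq\nmF{H_{ij}}^2-\nmF{H_{ij}F_{ij}^{1/2}}^2-\nmF{(F'_{ij})^{1/2}H_{ij}}^2 ,
\]
and \eqref{eq:a} and \eqref{eq:b} yield $\sum_\OM t_{ij}\geq\al\kappa\nmF{H}^2$. Finally, we can rewrite \eqref{eq:H} as
\[
H_{ij}=(x_{ij}-S_{ij}x_{i0})y_{0j}^\top-x_{i0}(y_{ij}-S_{ij}y_{0j})^\top .
\]
Substituting this into the definition of $t_{ij}$ gives $t_{ij}=s'_{ij}p_{ij}+p'_{ij}s_{ij}-2m'_{ij}m_{ij}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:free}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
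In any lift, positive semidefiniteness gives $0\leq p_{ij}\leq1$, $m_{ij}^2\leq s_{ij}$ and $T_{ij}\geq Z_{ij}^2$. Apply Lemma \ref{lem:pair} to an arbitrary column lift and to the row lift of Lemma \ref{lem:true}. By \eqref{eq:L3},
\[
\al\kappa\sum_{i,j}\big[(T_{ij}-Z_{ij}^2)+(Z_{ij}-X_{ij})^2\big]\leq\sum_\OM\Big(\sqrt{s_{ij}}+\sqrt{s'_{ij}}\Big)^2\leq4\e^2 .
\]
This proves the assertion about all column lifts. It also bounds $T$. On the feasible set of \eqref{eq:sdp} we have $T'=T$, so the diagonal entries of all the matrix variables are bounded, and this set is compact. It is nonempty by Lemma \ref{lem:true}, so a maximizer exists. Its mean $\Xh$ is unique because the objective is strictly concave in $Z$ and linear in $T$.

Let $\hat T$ be the second moment of a maximizer, and let $v=\sum_{i,j}\hat T_{ij}-\nmF{\Xh}^2$ be the optimal value. Apply Lemma \ref{lem:pair} to the two lifts of this maximizer. Since $m=m'$,
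\[
2\al\kappa v\leq\sum_\OM\big(s_{ij}+s'_{ij}-2m_{ij}^2\big)\leq2\e^2 .
\]
On the other hand, the derivative of the objective at the maximizer, in the direction of the feasible point of Lemma \ref{lem:true}, is not positive:
\[
\nmF{X}^2-\sum_{i,j}\hat T_{ij}-2\IP{\Xh}{X-\Xh}\leq0 .
\]
This rearranges to $\nmF{X-\Xh}^2\leq v$, and \eqref{eq:main} follows.
\end{proof}

\noindent\textbf{Remark:} Let $\rho=0$ and $\lambda>0$, and suppose that $\theta$ and $\mu_0r$ are unknown. Form a column lift with trial values $\theta'$ and $\phi'/\lambda$ in their place, and put $\kappa'=1-\theta'-\phi'$. Lemma \ref{lem:block} allows different constants on its two sides, so Lemma \ref{lem:pair} holds for this lift and the true row lift with $\min\{\kappa,\kappa'\}$ in place of $\kappa$. For $t=1,2,\dots$, try all nonnegative multiples $\theta',\phi'$ of $2^{-t}$ with $\kappa'=2^{1-t}$, and stop when a column lift exists. Rounding $\theta$ and $\phi$ upward shows that one exists as soon as $2^{2-t}\leq\kappa$. The search thus ends after $O(1/\kappa)$ trials, with $\kappa'\geq\kappa/4$ and an error of at most $4\e/\sqrt{\al\kappa}$.

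\begin{proof}[Proof of Theorem \ref{thm:free}]
For feasibility, take $Q_j$ as in Lemma \ref{lem:true}. Put $Q_j^{(1)}=Q_j$ if $\nmeu{V^j}^2\leq k/n_c$, and $Q_j^{(1)}=0$ otherwise. Then \eqref{eq:sdp2} follows from (A3) for $V$ and from \eqref{eq:adm}.

Now take any solution. Write $Q_j^{(l)}=Y_j^{(l)\top}Y_j^{(l)}$ for $l=1,2$, and let $Y_j$ consist of $Y_j^{(1)}$ stacked on $Y_j^{(2)}$. Then $Q_j=Y_j^\top Y_j$. Define $y_{ij}$ and $B$ from $Y_j$ as in Lemma \ref{lem:real}. For a matrix with these row blocks, the superscript $(1)$ selects the upper part of each block. The congruence used in the proof of that lemma turns \eqref{eq:sdp2} into
\[
\nmS{B_j^{(1)}}^2\leq\frac k{n_c},\qquad\sum_{j\sim i}B_j^{(1)\top}B_j^{(1)}\succeq a\al I,\qquad\sum_{j\sim i}B_j^\top B_j\preceq2\al I .
\]

Let $H$ have the blocks $H_{ij}=X_{ij}y_{0j}^\top-y_{ij}^\top$. Since $H_{ij}y_{0j}=X_{ij}-Z_{ij}$, we have $\nmF{X-Z}\leq\nmF{H}$. Since $H_{ij}=(X_{ij}-S_{ij})y_{0j}^\top-(Y_j\ell_{ij})^\top$, we have
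\begin{equation}\label{eq:res}
\Big(\sum_\OM\nmF{H_{ij}}^2\Big)^{1/2}\leq2\e .
\end{equation}
As in Lemma \ref{lem:pair}, $H=UC^\top+DB^\top$ for some $C$ and $D$. Let the subscript $\mathcal I$ indicate that the rows outside $\mathcal I$ are set to zero. By (A3), $U_{\mathcal I}$ has full column rank. Replacing $(C,D)$ by $(C+BK^\top,D-UK)$ leaves $H$ unchanged, and a suitable $K$ achieves $U_{\mathcal I}^\top D_{\mathcal I}=0$.

Put $\delta=a-\lambda k\leq1$. Lemma \ref{lem:block}, applied to $U_{\mathcal I}$, $D_{\mathcal I}$, $B^{(1)}$ and $C^{(1)}$, and \eqref{eq:res} give
\[
\al\delta\big(\nmF{C^{(1)}}^2+\nmF{D_{\mathcal I}}^2\big)\leq4\e^2 .
\]
To bound all of $D$, use $D^iB_j^{(1)\top}$, which is a part of $H_{ij}$ minus $U^iC_j^{(1)\top}$. Sum over $\OM$, and apply the triangle inequality and the upper bound in (A3):
\[
\sqrt{a\al}\,\nmF{D}\leq2\e+\sqrt{2\al}\,\nmF{C^{(1)}}\leq5\e/\sqrt\delta .
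\]
To bound all of $C$, use $U^iC_j^\top=H_{ij}-D^iB_j^\top$ on the samples with $i\in\mathcal I$:
\[
\sqrt{a\al}\,\nmF{C}\leq2\e+\sqrt{2\al}\,\nmF{D_{\mathcal I}}\leq5\e/\sqrt\delta .
\]
The theorem follows from $\nmF{H}\leq\nmF{C}+\nmF{D}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:free}]
We verify (A3) for $U$; the argument for $V$ is the same. The upper bound is immediate from (A2). Taking its trace gives $\sum_{i\sim j}\nmeu{U^i}^2\leq2\al r$. Hence the number $b$ of neighbors of $j$ outside $\mathcal I$ satisfies
\[
b\leq2rd_c/k=(1-\al)(1-\theta)d_c/2 .
\]
Fix a unit vector $z$, and let $t_1\leq\dots\leq t_{n_r}$ be the numbers $(U^iz)^2$ in increasing order. They sum to one, so $t_{d_c}\leq1/((1-\al)n_r)$. By (A2), the first $d_c$ of them sum to at least $\al(1-\theta)$. Therefore
\[
\sum_{i\sim j,\ i\in\mathcal I}(U^iz)^2\geq\sum_{l\leq d_c-b}t_l\geq\al(1-\theta)-b\,t_{d_c}\geq\al(1-\theta)/2 .
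\]
This is (A3). The hypothesis on $\lambda r$ says that $\lambda k\leq a/2$. Theorem \ref{thm:free} now gives the result, since $20\sqrt2<29$.
\end{proof}

\section{The Worst-Case Phase Transition}

\subsection{Two Elementary Examples}

Both examples in this subsection satisfy the original assumptions (A1) and (A2), with $r=\mu_0=1$ and $\theta=0$. We take $\rho=0$.

First, the data $S=0$ are admissible for both matrices $\pm\e|\OM|^{-1/2}J$. So on \emph{every} graph, no method has a worst-case error below $\e/\sqrt\al$.

Second, \eqref{eq:main} can be exactly optimal for a finite graph. For $l\geq4$, let $\Sigma$ be the $s$-th Kronecker power of the $l\times l$ matrix $J-2I$. Its entries are $\pm1$, and its row sums and its spectral norm equal $(l-2)^s$. Put
\[
E_\OM=\frac12\begin{bmatrix}J+\Sigma&J-\Sigma\\J-\Sigma&J+\Sigma\end{bmatrix},\qquad
X=t\begin{bmatrix}J&-J\\J&-J\end{bmatrix},\qquad X'=X^\top .
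\]
The singular values of $E_\OM$ are those of $J$ and $\Sigma$. Thus $\al=1/2$ and $\phi=(1-2/l)^s$, and the graph is Ramanujan if $l=4$. The difference $X-X'$ is supported on the off-diagonal blocks, where it has constant magnitude and a fraction $\al(1-\phi)$ of the entries is sampled. The samples of $(X+X')/2$ are therefore admissible for both matrices when $\frac12\nmF{X-X'}=\e/\sqrt{\al(1-\phi)}$.

\subsection{Ramanujan Graphs with a Prescribed Block}

For general parameters, we plant a pattern of edge densities in a small part of a Ramanujan graph. A number is \textbf{dyadic} if it is an integer divided by a power of two.

\begin{lemma}\label{lem:plant}
Let $w$ be a symmetric $g\times g$ matrix with nonnegative dyadic entries and row averages in $[1-\theta,1+\theta]$. Suppose that $\omega:=\nmS{w-J}/g<\phi_*$. Then there are $k$ and $d$, with $k$ and $d/k$ as large as desired, and $d$-regular Ramanujan bigraphs with $n_r=n_c=n$ arbitrarily large, such that $\lambda k\leq\phi_*$ and the following hold.
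\begin{enumerate}
\item Each side contains $\lfloor k\rfloor$ disjoint classes of $n/k$ vertices.
\item Each vertex has between $(1-\theta)d/k$ and $(1+\theta)d/k$ neighbors in each class of the other side, and exactly $d/k$ in class $2$.
\item On each side, class $1$ consists of $g$ equal parts. A vertex in part $a$ has $w_{aa'}d/(kg)$ neighbors in part $a'$ of the other side.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a power of two $q\geq2$ that exceeds all entries of $w$ and satisfies $(1+1/q)\omega<\phi_*$. For a large enough integer $s$, there is a multiple $h$ of $g$ with
\[
(1+1/q)\omega<2q^s/h\leq\phi_* .
\]
Put $z=(1,0,-1/q,\dots,-1/q)^\top\in\R^{q+2}$, and define
\[
\Delta=zz^\top\otimes(w-J)\otimes J_{h/g} ,
\]
a symmetric matrix of order $N=(q+2)h$. Its rows sum to zero, its entries are dyadic and lie in $[-1,q-1]$, and $\nmS{\Delta}=(1+1/q)\omega h<2q^s$. These quantities now stay fixed while an integer $b$ tends to infinity. Put
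\[
L=q^b,\qquad P=q^{b+2s},\qquad d=PL=(q^sL)^2,\qquad k=P/h .
\]

Begin with the following point--hyperplane graph. Each side is $\mathbb F_q^{b+2s}\times\mathbb F_q^b\times\mathbb F_q$, and $(\xi,\eta,\zeta)$ is joined to $(\xi',\eta',\zeta')$ if
\[
\zeta+\zeta'=\xi\cdot\xi'+\eta\cdot\eta' .
\]
This graph is $d$-regular. A Fourier transform in the last coordinate splits its biadjacency matrix into $J_d$ and $q-1$ character tables of order $d$. So its second singular value is $\sqrt d$. Call the $qL$ vertices with a common $\xi$ a \emph{cell}. By the same argument, the block between any two cells is $L$-regular, with second singular value $\sqrt L$.

Number the cells on each side. For $e,f\leq N$, replace the block between cells $e$ and $f$ by a circulant $0$--$1$ matrix with row sum $L(1+\Delta_{ef})$. For large $b$ this is an integer in $[0,qL]$. The circulant can be chosen with norm $O(\sqrt{L\log L})$ on the vectors of sum zero. Indeed, choose the support of its first row uniformly at random. Each nontrivial Fourier coefficient has mean zero, so Hoeffding's inequality for sampling without replacement \cite{Hoeffding} and a union bound give the claim.

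Every block is regular. Hence the new matrix preserves the space of vectors that are constant on cells, as well as its orthogonal complement. On the first space it acts as $L(J_P+\Delta\oplus0)$. It thus has the singular value $d$ there, and the others are at most $L\nmS{\Delta}=c\sqrt d$, where $c<2$ does not depend on $b$. On the complement its norm is at most
\[
\sqrt d+O(N\sqrt{L\log L})=(1+o(1))\sqrt d .
\]
So for large $b$ the graph is $d$-regular and Ramanujan.

Let the classes be consecutive groups of $h$ cells, and let the parts of each class be consecutive groups of $h/g$ cells. Extend $z$ by zeros. A vertex in part $a$ of class $l$ has
\[
hL\big(1+z_lz_{l'}(\bar w_a-1)\big)
\]
neighbors in class $l'$, where $\bar w_a$ is the average of row $a$ of $w$. A vertex outside all classes has $hL$ neighbors in each class. Since $hL=d/k$, the first two properties follow. The third follows from $z_1=1$.

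Finally, take repeated Ramanujan 2-lifts \cite{MSS}, and let both copies of a vertex inherit its class and part. All neighbor counts are preserved. Each of the resulting graphs has $\lambda k<2k/\sqrt d=2q^s/h\leq\phi_*$.
\end{proof}

In such a graph, let $u_l$ and $v_l$ be the normalized indicator vectors of the row class $l$ and the column class $l$. Given a sign for each of the $g$ parts, let $\hat u$ and $\hat v$ be obtained from $u_1$ and $v_1$ by multiplying each part by its sign.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
After decreasing $\theta$ slightly if necessary, we may assume that it is dyadic. Choose a dyadic $x\in[0,1-\theta]$ such that $x>1-\theta-\phi_*$ and either $x=0$ or $x<\kappa_*+4\psi$. The hypothesis on $\kappa_*$ makes this possible. Give a fraction $\tau$ of the indices of $w$ the sign $-$, and the others the sign $+$. Put $w_{aa'}=x$ whenever the signs differ. The remaining entries depend on the case.

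If $\theta<\phi_*$, take $\tau=1/2$ and set them equal to $2(1-\theta)-x$. All row averages equal $1-\theta$, and $\omega=\max\{\theta,1-\theta-x\}<\phi_*$.

Otherwise $\psi=0$ and $\theta>0$. Let $\tau\leq\theta$ be a small power of $1/2$. Set the entries equal to $1$ between positive indices, and to $(1-\theta-(1-\tau)x)/\tau$ between negative ones. The row averages are $1-\tau(1-x)$ and $1-\theta$, and $\omega$ is the norm of
\[
\begin{bmatrix}1-\theta-(1-\tau)x-\tau&(x-1)\sqrt{\tau(1-\tau)}\\(x-1)\sqrt{\tau(1-\tau)}&0\end{bmatrix}.
\]
This norm tends to $1-\theta-x<\phi_*$ as $\tau\to0$.

In both cases Lemma \ref{lem:plant} applies. For $t>0$ define
\[
X=t\Big(u_1\hat v^\top+\sum_{l=2}^ru_lv_l^\top\Big),\qquad X'=t\Big(\hat uv_1^\top+\sum_{l=2}^ru_lv_l^\top\Big).
\]
On each side, the singular vectors of either matrix have disjoint supports, and their nonzero entries are $\pm\sqrt{k/n}$. Thus (A1) holds with $\mu_0r=k$. The sums in (A2$'$) are diagonal, and the two-sided bound is the second property in Lemma \ref{lem:plant}.

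Let $\mathcal C$ be the set of positions whose row and column lie in class $1$ and have opposite signs. Then $X-X'$ has constant magnitude on $\mathcal C$ and vanishes elsewhere, and $|\OM\cap\mathcal C|=\al x|\mathcal C|$. We claim that there are disjoint sets $\Lambda,\Lambda'\subseteq\OM$, each with at most $\rho d$ elements in every row and column, such that
\begin{equation}\label{eq:cut}
|(\OM\cap\mathcal C)\setminus(\Lambda\cup\Lambda')|\leq\al\kappa_*|\mathcal C| .
\end{equation}
If $\psi=0$ or $x=0$, take both sets empty. Otherwise $\tau=1/2$, and $\OM\cap\mathcal C$ is a regular bipartite graph of degree $xd/(2k)$. It is therefore a disjoint union of perfect matchings. Assign as many of these as possible to $\Lambda$ and $\Lambda'$, with at most $\lfloor\psi d/k\rfloor$ to each. The fraction of $\mathcal C$ that remains is at most $\al\max\{0,\,x-4\psi+4k/d\}$. This gives \eqref{eq:cut} when $d/k$ is large.

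Let $S$ equal $X'$ on $\Lambda$, $X$ on $\Lambda'$, and $(X+X')/2$ on the rest of $\OM$. For $X$ with the set $\Lambda$, and for $X'$ with the set $\Lambda'$, the left side of \eqref{eq:adm} is at most $\al\kappa_*\nmF{X-X'}^2/4$. If $\kappa_*>0$, choose $t$ so that this equals $\e^2$. If $\kappa_*=0$, every $t$ is allowed.
\end{proof}

\subsection{Failure of Nuclear Norm Minimization}

\begin{proof}[Proof of Theorem \ref{thm:nn}]
Let $\tau$ be a small power of $1/2$, and let $g=2/\tau$. Give each sign to half of the indices, and mark one index in each half. Put $w_{aa'}=3/2$ for equal signs, $w_{aa'}=g/4$ between the two marked indices, and $w_{aa'}=0$ otherwise. The row averages are $3/4$ and $1$.

On $\R^{g/2}$, let $\Pi$ be the projection onto the constants, and let $\Pi'$ be the projection onto the marked coordinate. Then $\tr(\Pi\Pi')=\tau$. On vectors $(f,f)$ the matrix $(w-J)/g$ acts as $(\Pi'-\Pi)/4$, which has norm at most $1/4$. On vectors $(f,-f)$ it acts as $(3\Pi-\Pi')/4$, whose nonzero eigenvalues are $(1\pm\sqrt{4-3\tau})/4$. So Lemma \ref{lem:plant} applies with $1/4$ in place of $\theta$ and with $\phi_*=3/4-3\tau/16$. Put
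\[
t=3\tau,\qquad\tilde v=\sqrt{1-t^2}\,v_2+t\hat v,\qquad X=u_1\tilde v^\top+u_2v_1^\top .
\]
The triples $u_1,u_2,\hat u$ and $v_1,v_2,\hat v$ are orthonormal. Hence $U=[u_1\ u_2]$, $V=[\tilde v\ v_1]$ and $\nmN{X}=2$.

Assumption (A1) holds with $\mu_0r=(1+t^2)k$, so $\phi\leq(1+t^2)\phi_*$. The matrix $U$ satisfies the two-sided (A2$'$) with constant $1/4$. For $V$ we have
\[
\frac1\al\sum_{j\sim i}V^{j\top}V^j-I=\begin{bmatrix}t^2(\beta-1)&t\beta'\\t\beta'&\beta-1\end{bmatrix},
\]
where $\beta d/k$ is the number of neighbors of $i$ in class $1$. Here $|\beta-1|\leq1/4$ and $|\beta'|\leq\beta\leq5/4$. The norm is at most that of $\frac14\left[\begin{smallmatrix}t^2&5t\\5t&1\end{smallmatrix}\right]$, which is $1/4+O(t^2)$. Therefore the assumptions hold with
\[
\theta+\phi\leq1-3\tau/16+O(\tau^2),
\]
and this is less than one for small $\tau$.

Now let $H=u_1\hat v^\top-\hat uv_1^\top$. Its nonzero entries equal $\pm2k/n$, and they occupy the positions in class $1$ with opposite signs. The sampled positions among them lie in the two blocks that join the marked parts. Let $H_0$ be the restriction of $H$ to these two blocks. Each is a constant block of order $\tau n/(2k)$, so $\nmN{H_0}=2\tau$. For every $s$, the matrix
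\[
X-sH+sH_0=u_1(\tilde v-s\hat v)^\top+(u_2+s\hat u)v_1^\top+sH_0
\]
agrees with $X$ on $\OM$. For $0<s<\tau$, its nuclear norm is at most
\[
\sqrt{1-2st+s^2}+\sqrt{1+s^2}+2\tau s\leq2-\tau s+s^2<2 .
\]
So $X$ is not a minimizer.
\end{proof}

\section{Conclusions and Future Work}

Under (A1) and (A2$'$), stable completion from a biregular graph can be guaranteed exactly when $\theta+\phi<1$. The best guarantee is $\e/\sqrt{\al(1-\theta-\phi)}$, and a semidefinite program attains it. Under (A2), an error of the same order in $\e$ and $\al$ is attainable with no coherence bound.

Several questions remain. Our programs are much larger than \eqref{eq:nn}, and a fast algorithm with the same guarantee would be useful. For $\theta>0$, our lower bound concerns (A2$'$); the optimal constant under the stronger assumption (A2) is not determined here. We have also not shown that the term $4\rho\mu_0r$ is sharp when $\theta\geq\phi$. Finally, Theorem \ref{thm:lower} uses specially constructed Ramanujan graphs, and particular families may behave better.

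\section*{Appendix}

We show that if $X$ has rank at least two and $\al\leq1/2$, then (A2) implies
\[
1-\theta\leq4\pi^2\al^2 .
\]
Let $w_i\in\R^2$ consist of the first two entries of $U^i$, so that $\sum_i\nmeu{w_i}^2=2$. At least $n_r/2$ indices satisfy $\nmeu{w_i}^2\leq4/n_r$. Order their directions cyclically modulo $\pi$, giving zero vectors any direction. By averaging, some $d_c$ consecutive directions lie in an arc of length at most $2\pi\al$. Let $K$ be the corresponding set of indices, and let $z$ be a unit vector orthogonal to the midpoint of the arc. Then
\[
1-\theta\leq\frac1\al\sum_{i\in K}\IP{w_i}{z}^2\leq\frac{d_c}\al\cdot\frac4{n_r}(\pi\al)^2=4\pi^2\al^2 .
\]
In contrast, the matrices of Theorem \ref{thm:lower} satisfy (A2$'$) with any prescribed rank and $\theta$, and with $\al$ arbitrarily small.

\end{document}
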